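# Nonasymptotic signal detection in high dimension under Huber contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent vectors drawn from $(1-\varepsilon)\mathcal N(\mu,I_d)+\varepsilon Q$, where $Q$ is arbitrary and unknown, and test $\mu=0$ against $\|\mu\|\ge\delta$. We show that, up to powers of $\log n$ and in the range $\delta\le 1$, the square of the minimal separation distance is
$$
\varepsilon^2+\frac{\sqrt d}{n}+\sqrt{\frac{d\varepsilon^3}{n}}+\min\bigg(\frac{\sqrt{d\varepsilon}}{n^{3/4}},\ \Big(\frac{d\varepsilon^2}{n}\Big)^{2/3}+d^{2/3}\Big(\frac{\varepsilon}{n}\Big)^{5/6}\bigg).
$$
This improves both the upper and the lower bound of Canonne et al. (2023) for this model by polynomial factors. In particular, Huber contamination is strictly less harmful than an oblivious adversary. The upper bound regards the outliers as an i.i.d. sample with unknown covariance, whose U-statistic estimates the squared norm of their mean, as in Blanchard and Fermanian (2023). It follows that if the outliers cancel the signal, some of them can be identified, and these span a subspace containing a definite part of $\mu$.

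## 1 Introduction

For $\mu\in\mathbb R^d$ and $\varepsilon\in[0,1/4]$, the contamination model of Huber (1964) is
$$
\mathcal P_\varepsilon(\mu):=\big\{(1-\varepsilon)\mathcal N(\mu,I_d)+\varepsilon Q:\ Q\text{ a distribution on }\mathbb R^d\big\}.
$$
From an i.i.d. sample $\mathbb X=(X_i)_{1\le i\le n}$ with distribution $P$, we want to test
$$
(H_0):\ P\in\mathcal P_\varepsilon(0),\quad\text{against}\quad (H_1(\delta)):\ P\in\mathcal P_\varepsilon(\mu)\text{ for some }\|\mu\|\ge\delta. \tag{1}
$$
Fix $\alpha\in(0,1)$. The separation distance $\delta^*$ is the infimum of the values of $\delta$ for which there is a test, possibly randomized, whose maximal Type I and Type II errors sum to at most $\alpha$. Our aim is to find how $\delta^*$ depends jointly on $n$, $d$ and $\varepsilon$.

### 1.1 Relation to signal detection and robust estimation

Without contamination, $(\delta^*)^2$ is of order $\sqrt d/n$ (Baraud, 2002), while the squared error for estimating $\mu$ is of order $d/n$. In estimation, contamination simply adds $\varepsilon^2$ to the rate (Chen et al., 2018). Robust tests between two given distributions are also well understood (Huber, 1965).

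Problem (1) behaves differently. Diakonikolas et al. (2017) showed that a constant fraction of outliers can force the sample size to be linear in $d$. Dimension and contamination therefore interact in the testing rate.

### 1.2 Relation to adversarial contamination

The closest work is that of Canonne et al. (2023), who determined the rate for two stronger models. We state their results for $\delta^2$, without logarithmic factors. An *adaptive* adversary replaces $\varepsilon n$ observations after seeing the sample. The rate is then $\varepsilon^2+\sqrt d/n+\varepsilon\sqrt{d/n}$; see also Narayanan (2022). An *oblivious* adversary chooses $\varepsilon n$ points without seeing the others. The rate is then
$$
r_{\mathrm{ob}}:=r_0+\min\Big(\frac{d\varepsilon}{n},\frac{\sqrt{d\varepsilon}}{n^{3/4}}\Big),\qquad\text{where}\quad r_0:=\varepsilon^2+\frac{\sqrt d}{n}+\sqrt{\frac{d\varepsilon^3}{n}}.
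$$

For Huber's model, their work gives the upper bound $r_{\mathrm{ob}}$ and the lower bound $r_0$. To our knowledge these were the best bounds available, and they differ by polynomial factors. The lower bound for the oblivious model uses negatively correlated outliers, which an i.i.d. sample does not provide.

### 1.3 Relation to tests with unknown covariance structure

Blanchard and Fermanian (2023) test whether a mean $\nu$ is close to zero when the covariance $\Gamma$ is an unknown nuisance parameter. Their statistic is the average of $\langle Y_i,Y_j\rangle$ over distinct pairs in a sample $Y_1,\dots,Y_K$. It is unbiased for $\|\nu\|^2$ whatever the distribution. If $\|Y_i\|^2\le\Lambda$, its deviation at confidence level $1-e^{-u}$, $u\ge1$, is at most $\|\nu\|q_1+q_2$, where $q_2$ is of order
$$
\frac{u\sqrt{\operatorname{tr}\Gamma^2}}{K}+\frac{u^2\Lambda}{K^2}. \tag{2}
$$
They also show that $\operatorname{tr}\Gamma^2$ can be estimated from the inner products of the observations.

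We apply this idea to the outliers. In Huber's model they form an i.i.d. sample with unknown covariance. They cannot cancel the signal unless their mean is large, and a large mean shows in their inner products. No such constraint binds an oblivious adversary. The null hypothesis $\|\mu\|\le\eta$ studied by Blanchard and Fermanian also enters our lower bound, because contamination can imitate a small nonzero mean.

### 1.4 Overview of contributions

We prove that the rate for problem (1) is
$$
r:=r_0+\min\bigg(\frac{\sqrt{d\varepsilon}}{n^{3/4}},\ \Big(\frac{d\varepsilon^2}{n}\Big)^{2/3}+d^{2/3}\Big(\frac{\varepsilon}{n}\Big)^{5/6}\bigg)
$$
(Theorem 1). Equivalently, if $\delta\le1$ exceeds $\varepsilon$ by a suitable logarithmic factor, the sample complexity is, up to such factors,
$$
\frac{\sqrt d}{\delta^2}+\frac{d\varepsilon^3}{\delta^4}+\min\Big(\frac{d^{2/3}\varepsilon^{2/3}}{\delta^{8/3}},\ \frac{d\varepsilon^2}{\delta^3}+\frac{d^{4/5}\varepsilon}{\delta^{12/5}}\Big).
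$$
If only the alternative is contaminated, the rate is $r_0$ (Theorem 2).

For example, take $d=n$ and $\varepsilon=n^{-1/3}$. The separation distances are as follows.

| Model | Separation distance |
|---|---|
| Huber, uncontaminated null (Theorem 2) | $n^{-1/4}$ |
| Huber (Theorem 1) | $n^{-2/9}$ |
| Oblivious adversary | $n^{-5/24}$ |
| Adaptive adversary | $n^{-1/6}$ |

### 1.5 Organization of the paper

Section 2.1 states the rates. Sections 2.2 to 2.4 give the ingredients of the test: a filter, two statistics, and an analysis of the outliers. All proofs are in Section 3, with the lower bounds in Section 3.5.

## 2 Main results

Write $L:=\log n$ and $k:=\varepsilon n$. Throughout, $n$ exceeds a constant depending only on $\alpha$, and $C,c$ denote positive numerical constants. We write $a\preccurlyeq b$ if $a\le L^Cb$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-CL^{-2}$. Put
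$$
q(p):=k^2+n\sqrt p+k^{3/2}\sqrt p,\quad \tau_1:=n^{3/4}\sqrt{kd},\quad \tau_2:=(k^4d^2)^{1/3},\quad \tau_3:=(nk^{5/2}d^2)^{1/3}.
$$
Then $n^2r_0=q(d)$ and $n^2r=q(d)+\min(\tau_1,\tau_2+\tau_3)$.

### 2.1 Separation rates

**Theorem 1.** *There is a numerical constant $C$ such that, for all $n\ge n_0(\alpha)$, $d\ge1$ and $\varepsilon\in[0,1/4]$,*
$$
(\delta^*)^2\ge L^{-C}r,\qquad\text{and}\qquad(\delta^*)^2\le L^Cr\ \text{ whenever }L^Cr\le1.
$$

**Theorem 2.** *If $(H_0)$ is replaced by $P=\mathcal N(0,I_d)$, the same statement holds with $r_0$ in place of $r$.*

Already for $d=n$, Theorem 1 has five regimes:

| $k$ | $\le n^{3/5}$ | $[n^{3/5},n^{2/3}]$ | $[n^{2/3},n^{7/10}]$ | $[n^{7/10},n^{3/4}]$ | $\ge n^{3/4}$ |
|---|---|---|---|---|---|
| order of $n^2r$ | $n^{3/2}$ | $nk^{5/6}$ | $n^{2/3}k^{4/3}$ | $n^{5/4}k^{1/2}$ | $n^{1/2}k^{3/2}$ |

In this case the uncontaminated rate survives $n^{3/5}$ Huber outliers, but only $n^{1/2}$ oblivious ones.

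In Sections 2.2 to 2.4, and in the proofs of their results, we assume $k\ge1$.

### 2.2 A filter that keeps all inliers

Let $x_1,\dots,x_n$ lie in a Euclidean space of dimension $p\ge1$. For a set of indices $S$, put
$$
x_S:=\sum_{i\in S}x_i,\qquad \Delta(S):=\Big|\,\|x_S\|-\sqrt{p|S|}\,\Big|.
$$

**Definition 3.** A set of indices $W$, or the corresponding family of vectors, is *regular* if $\Delta(S)\le7L|S|$ for all $S\subseteq W$.

Give each set $S$ the weight $\omega(S):=n^{-5|S|}e^{\Delta(S)}$. The *filter* starts from $W=\{1,\dots,n\}$ and draws $S\subseteq W$ with probability proportional to $\omega(S)$. If $S$ is empty, it stops. Otherwise it removes $S$ from $W$ and draws again. We denote by $W$ the final set, and by $V$ the set of removed indices.

**Proposition 4.**

*(i) For any input, $W$ is regular with probability at least $1-1/n$.*

*(ii) Let $G,B$ partition the indices. Assume that $(x_i)_{i\in B}$ are fixed and that $(x_i)_{i\in G}$ are i.i.d. $\mathcal N(\mu,I_p)$ with $\|\mu\|\le2$. Then $V$ can be coupled with a random set $V^0\subseteq B$, independent of $(x_i)_{i\in G}$, so that $\mathbb P(V\ne V^0)\le1/n$.*

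Canonne et al. (2023) also regularize subset sums while keeping the remaining outliers independent of the inliers. The randomized rule above is a short way to obtain this property.

### 2.3 Concentration properties of the test statistics

Apply the filter to an i.i.d. sample of size $n$ from an element of $\mathcal P_\varepsilon(\mu)$, in dimension $p$. Let $G$ index the observations drawn from the Gaussian component (the inliers), and $B$ those drawn from $Q$ (the outliers). Put $g:=|G|$, $A:=B\cap W$ and $\tau:=n^2\|\mu\|^2$. Following Canonne et al. (2023), we consider the statistics
$$
U:=\|X_W\|^2-p|W|,\qquad D:=\sum_{i\in W}\frac{(\langle X_i,X_W\rangle-p)^2}{\|X_W\|^2}-|W|,
$$
with $D:=0$ if $X_W=0$.

**Proposition 5.** *Let $\|\mu\|\le2$. With high probability, $g>n/2$, $|B|\le L^2k$, $V\subseteq B$, the set $A$ is regular, $\|X_A\|^2\preccurlyeq kp+k^2$, and*
$$
\big|U-g^2\|\mu\|^2-2g\langle\mu,X_A\rangle\big|\preccurlyeq n^{3/2}\|\mu\|+q(p). \tag{3}
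$$

Thus $U$ detects a large enough signal unless the retained outliers mask it. The masking event is
$$
\mathcal M:=\big\{\langle\mu,X_A\rangle\le-g\|\mu\|^2/4\big\}.
$$

**Proposition 6.** *Let $\|\mu\|\le2$ and $p=d\ge Lk$. If $\mu=0$, then w.h.p. $D\preccurlyeq\sqrt n+k^2/n$. For general $\mu$, w.h.p. either $\mathcal M$ fails or*
$$
D\ge L^{-C}\frac{\tau^2}{nkd}-L^C\Big(\sqrt n+\frac{k^2}{n}\Big).
$$

### 2.4 The outliers as a sample with unknown covariance

We now use the fact that the outliers are i.i.d. Put $\Lambda:=(\sqrt d+7L)^2$, which bounds the squared norm of every member of a regular family in $\mathbb R^d$. For a unit vector $e$ and $a>0$, let
$$
H_a:=\{x\in\mathbb R^d:\ \|x\|^2\le\Lambda,\ \langle e,x\rangle\ge a\}.
$$

**Proposition 7.** *Let $Y_1,\dots,Y_K$ be i.i.d. with values in $H_a$, and let $u\ge1$. If they form a regular family with probability at least $e^{-u}$, then*
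$$
K^2a^2\preccurlyeq K^2+K^{3/2}\sqrt d+ud.
$$

The retained outliers are a data-dependent subset, so Proposition 7 does not apply to them directly. The next result covers all subsets at once. Let $\Pi_V$ be the orthogonal projection onto the span of $(X_i)_{i\in V}$.

**Proposition 8.** *Let $d\le n^2$ and $b\le n$. Let $X_1,\dots,X_b$ be i.i.d. from any distribution on $\mathbb R^d$, and fix a unit vector $e$. With high probability, every partition of $\{1,\dots,b\}$ into a regular set $A$ and a remainder $V$ satisfies*
$$
\langle e,X_A\rangle_+^2\preccurlyeq b^2+b^{3/2}\sqrt d+d+bd\,\|\Pi_Ve\|.
$$

Take $e=-\mu/\|\mu\|$. If the retained outliers mask the signal, the discarded ones span a subspace onto which $\mu$ has a sizeable projection. The dimension of this subspace is at most about $k$. Our test projects a second sample onto it and tests again there.

### 2.5 Concluding remarks

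**A technical point: the dependence on $u$.** The last term in Proposition 7 is linear in $u$, whereas the last term in (2) is quadratic. The linear dependence is needed to reach the rate $r$. It relies on every point lying in a half-space, and a large mean alone would not give it. Indeed, an atom at $\sqrt d\,e$ with mass $a/\sqrt d$ adds $ae$ to the mean. It is missed by the whole sample with probability about $e^{-u}$, where $K^2a^2=u^2d$.

**Perspectives.**

- The logarithmic factors have not been optimized, and the upper bound does not cover $\delta>1$.
- The filter takes exponential time. Canonne et al. (2023) give low-degree evidence that, against an oblivious adversary, polynomial-time tests cannot improve on the adaptive rate.
- The inliers here have identity covariance. The rate for unknown covariance, or for a null hypothesis $\|\mu\|\le\eta$, remains to be found.

## 3 Proofs

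We will often use the following consequences of Definition 3. If $S,S'$ are disjoint subsets of a regular set in dimension $p$, both of size at most $s$, then
$$
\big|\|x_S\|^2-p|S|\big|+\big|\langle x_S,x_{S'}\rangle\big|+\Big|\sum_{i\ne j\in S}\langle x_i,x_j\rangle\Big|\preccurlyeq s^{3/2}\sqrt p+s^2. \tag{4}
$$
The first term is at most $7Ls(2\sqrt{ps}+7Ls)$. For the second, apply this bound to $S$, $S'$ and $S\cup S'$. For the third, apply it to $S$ and to its singletons.

### 3.1 Proof of the upper bounds in Theorems 1 and 2

The models increase with $\varepsilon$, and $r\le4\sqrt d/n$ when $k=1$. We may therefore assume $k\ge1$. Halving the sample size changes $r$ by a constant factor, so we may also use two independent samples $\mathbb X,\mathbb X'$ of size $n$. Let $\delta^2=L^{C_2}r\le1$, where $C_2$ is a large constant. Then $d\le n^2$, and hence $d\le q(d)$.

**The basic test.** In dimension $p$, let $\phi$ be the test that runs the filter and rejects if $U>L^{C_1}q(p)$. The basic test rejects if one of the following occurs:

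1. $\phi$ rejects on $\mathbb X$.
2. $d\ge Lk$, and $D>L^{C_1}(\sqrt n+k^2/n)$ on $\mathbb X$.
3. The points removed from $\mathbb X$ span a nonzero subspace, and $\phi$ rejects on the projection $\Pi_V\mathbb X'$ of the second sample onto it.

Given $\mathbb X$ and $V$, the projected sample follows Huber's model in that subspace, with mean $\Pi_V\mu$. By Propositions 5 and 6, we can fix $C_1$ so that the basic test accepts w.h.p. under $(H_0)$.

**Power of $\phi$.** Work in any dimension $p$, with $\|\mu\|\le2$, on the event of Proposition 5. Outside $\mathcal M$ we have $g^2\|\mu\|^2+2g\langle\mu,X_A\rangle\ge\tau/8$. In (3) we have $n^{3/2}\|\mu\|\le\sqrt{\tau q(p)}$. On $\mathcal M$ we have $g\|\mu\|\le4\|X_A\|$, so that
$$
\tau\preccurlyeq kp+k^2. \tag{5}
$$
Hence there is a constant $C_3$ with two properties:

- **(a)** If $\tau\ge L^{C_3}q(p)$, then w.h.p. $\phi$ rejects or $\mathcal M$ holds.
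- **(b)** If $\tau\ge L^{C_3}(q(p)+kp)$, then w.h.p. $\phi$ rejects.

**Power of the basic test.** Let $\delta\le\|\mu\|\le2\delta$, so that $\tau\ge L^{C_2}n^2r$. By (a), it is enough to consider the case where $\mathcal M$ holds for $\mathbb X$. For large $C_2$, (5) and $\tau\ge L^{C_2}k^2$ then force $d\ge Lk$.

Suppose first that $\tau_1\le\tau_2+\tau_3$. Then $\tau\ge L^{C_2}\max(\tau_1,k^{3/2}\sqrt d)$, which gives
$$
\frac{\tau^2}{nkd}\ge L^{2C_2}\max\Big(\sqrt n,\frac{k^2}{n}\Big).
$$
By Proposition 6, the second rule rejects.

Suppose now that $\tau_1>\tau_2+\tau_3$. Conditionally on $B$, apply Proposition 8 to the outliers, with $e=-\mu/\|\mu\|$. On $\mathcal M$ it gives $\tau\preccurlyeq q(d)+kd\|\Pi_Ve\|$. For large $C_2$ this implies $\tau\preccurlyeq kd\|\Pi_Ve\|$. Therefore
$$
n^2\|\Pi_V\mu\|^2=\tau\|\Pi_Ve\|^2\ge L^{-C}\frac{\tau^3}{k^2d^2}\ge L^{3C_2-C}\big(k^2+n\sqrt k\big).
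$$
The subspace has dimension $p\le|B|\le L^2k$, so $q(p)+kp\preccurlyeq k^2+n\sqrt k$. By (b), the third rule rejects w.h.p.

**Larger means.** For $0\le j\le\lceil3L\rceil$, replace each observation $X$ by $2^{-j}X+(1-4^{-j})^{1/2}\xi$, with independent standard Gaussian vectors $\xi$. This maps $\mathcal P_\varepsilon(\mu)$ into $\mathcal P_\varepsilon(2^{-j}\mu)$. The final test rejects if the basic test rejects for some $j$, or if more than half of the points of $\mathbb X$ have norm at least $n^{5/4}$.

Since $d\le n^2$, w.h.p. all inliers are within distance $2n$ of $\mu$. The Type I error is thus at most $C/L$, and the last rule rejects w.h.p. when $\|\mu\|\ge n^{3/2}$. If $\delta\le\|\mu\|\le n^{3/2}$, then $2^{-j}\|\mu\|\in[\delta,2\delta]$ for one of the values of $j$, because $\delta\ge n^{-1/2}$. This proves the upper bound in Theorem 1.

**Uncontaminated null.** Take $\delta^2=L^{C_2}r_0$, and let the basic test reject if $\phi$ rejects or $V\ne\emptyset$. Under $\mathcal N(0,I_d)$, Proposition 4(ii) with $B=\emptyset$ shows that $V=\emptyset$ w.h.p. Under the alternative, if $\mathcal M$ holds and $V=\emptyset$, Proposition 8 gives $\tau\preccurlyeq q(d)$. This is impossible for large $C_2$. We conclude by (a), treating larger means as above. ∎

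### 3.2 Proof of Proposition 4

Put $Z(W):=\sum_{S\subseteq W}\omega(S)$.

(i) At state $W$, the filter stops with probability $1/Z(W)$. It visits at most $n$ nonempty states. So, with probability at least $1-1/n$, the final state satisfies $Z(W)\le n^2$. In that case $\Delta(S)\le5L|S|+2L\le7L|S|$ for every nonempty $S\subseteq W$.

(ii) Fix a set $S$ and an index $i\in G\setminus S$. Condition on $x_S$, and put $Y:=\|x_S+x_i-\mu\|$. This is a 1-Lipschitz function of a standard Gaussian vector. Gaussian concentration (Boucheron et al., 2013) gives $\operatorname{Var}Y\le1$ and $\mathbb Ee^{|Y-\mathbb EY|}\le2e^{1/2}$. In particular, $\mathbb EY$ is within 1 of $(\|x_S\|^2+p)^{1/2}$. The map $t\mapsto(t^2+p)^{1/2}$ is 1-Lipschitz and $\|\mu\|\le2$, so
$$
\Delta(S\cup\{i\})\le\Delta(S)+3+|Y-\mathbb EY|.
$$
Integrating over $x_i$ yields $\mathbb E[\omega(S\cup\{i\})\mid x_S]\le67n^{-5}\omega(S)$. Adding the inliers one at a time, we obtain for every $W_0\subseteq B$
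$$
\mathbb EZ(W_0\cup G)\le(1+67n^{-5})^nZ(W_0)\le(1+n^{-3})Z(W_0). \tag{6}
$$

Run the filter from the initial set $B$, with the same weights and independently of the inliers. Let $V^0$ be the set it removes. A draw from the state $W_0\cup G$ is contained in $B$ with probability $Z(W_0)/Z(W_0\cup G)$. Given this event, it has the law of a draw from $W_0$. The run on the full input can therefore copy each draw of the run on $B$ with that probability. There are at most $n+1$ draws. By (6) and $1-1/y\le y-1$, the two runs differ with probability at most $(n+1)n^{-3}$. ∎

### 3.3 Proof of Propositions 5 and 6

The bounds $g>n/2$ and $|B|\le L^2k$ hold w.h.p., by the inequalities of Chebyshev and Markov. By Proposition 4, we may replace $W$ by $G\cup A$ with $A=B\setminus V^0$, and assume that $A$ is regular. We condition on $B$, the outliers and $V^0$. The inliers are then still i.i.d. $\mathcal N(\mu,I_p)$, and
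$$
X_W=\sqrt g\,\xi+\nu,\qquad\nu:=g\mu+X_A,\qquad\xi\sim\mathcal N(0,I_p).
$$

**Proof of Proposition 5.** Regularity gives $\|X_A\|\preccurlyeq\sqrt{kp}+k$. Next,
$$
U-g^2\|\mu\|^2-2g\langle\mu,X_A\rangle=\big(\|X_A\|^2-p|A|\big)+g\big(\|\xi\|^2-p\big)+2\sqrt g\,\langle\xi,\nu\rangle.
$$
The first term is bounded by (4). By Chebyshev's inequality, w.h.p. the absolute values of the other two are $\preccurlyeq n\sqrt p$ and $\preccurlyeq\sqrt n\,(n\|\mu\|+\sqrt{kp}+k)$. Since $\sqrt{nkp}\le n\sqrt p$ and $k\sqrt n\le k^2+n$, we obtain (3). ∎

**Proof of Proposition 6.** The event $\mathcal M$ is determined by the conditioning, and it always holds when $\mu=0$. We may thus assume it. Then $\|\nu\|\le5\|X_A\|\preccurlyeq\sqrt{kd}$, so w.h.p. $|\|X_W\|^2-gd|\preccurlyeq n\sqrt d+kd$. Moreover, $\|X_W\|^2/g$ stochastically dominates a $\chi^2_d$ variable, and $d\ge L$. Hence w.h.p.
$$
\frac{gd}{2}\le\|X_W\|^2\preccurlyeq nd,\qquad\Big|\frac{gd}{\|X_W\|^2}-1\Big|\preccurlyeq\frac1{\sqrt d}+\frac kn. \tag{7}
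$$

*Contribution of the inliers.* The residuals $X_i-X_G/g$, $i\in G$, are independent of $X_W$. Therefore
$$
\sum_{i\in G}\frac{(\langle X_i,X_W\rangle-d)^2}{\|X_W\|^2}=\chi+\frac{g\,(\langle X_G/g,X_W\rangle-d)^2}{\|X_W\|^2},\qquad\chi\sim\chi^2_{g-1}.
$$
With high probability $|\chi-g|\preccurlyeq\sqrt n$. The last term is nonnegative. If $\mu=0$, it is w.h.p. $\preccurlyeq1$, because then $\langle X_G/g,X_W\rangle-d=\|\xi\|^2-d+\langle\xi,X_A\rangle/\sqrt g$.

*Contribution of the outliers.* Let $M$ be the matrix with rows $X_i$, $i\in A$. The vector $y:=(\langle X_i,X_W\rangle-d)_{i\in A}$ can be written
$$
y=\sqrt g\,M\xi+h,\qquad h:=gM\mu+\rho,\qquad\rho_i:=\langle X_i,X_A\rangle-d.
$$

Let $S\subseteq A$ have size $s\ge1$. Cut $A\setminus S$ into at most $|A|/s$ pieces of size at most $s$. Since $s\preccurlyeq d$, (4) gives $|\sum_{i\in S}\rho_i|\preccurlyeq k\sqrt{sd}$. The $s$-th largest entry of $\rho$, and that of $-\rho$, is therefore $\preccurlyeq k\sqrt{d/s}$. Summing over $s$ gives
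$$
\|\rho\|^2\preccurlyeq k^2d. \tag{8}
$$

By (4) with $s=1$, we have $|\operatorname{tr}MM^T-d|A||\preccurlyeq k\sqrt d$ and $\|M\|_{\mathrm{op}}^2\le\|MM^T\|_F\preccurlyeq d\sqrt k$. Chebyshev's inequality then gives, w.h.p.,
$$
\big|\|M\xi\|^2-d|A|\big|\preccurlyeq d\sqrt k,\qquad 2\sqrt g\,|\langle h,M\xi\rangle|\le2L\sqrt g\,\|M\|_{\mathrm{op}}\|h\|\le\tfrac12\|h\|^2+L^Cnd\sqrt k.
$$
Together with (7), these bounds yield
$$
\bigg|\frac{\|y\|^2-\|h\|^2}{\|X_W\|^2}-|A|\bigg|\le\frac{\|h\|^2}{2\|X_W\|^2}+L^C\Big(\sqrt k+\frac{k^2}n\Big).
$$

If $\mu=0$, then $h=\rho$, and (7) and (8) give the upper bound on $D$. In general, $\|h\|^2\ge g^2\|M\mu\|^2/2-\|\rho\|^2$. On $\mathcal M$, the Cauchy–Schwarz inequality gives $|A|\,\|M\mu\|^2\ge\langle\mu,X_A\rangle^2\ge g^2\|\mu\|^4/16$. Hence $g^2\|M\mu\|^2\ge L^{-C}\tau^2/k$, and the lower bound on $D$ follows from (7) and (8). ∎

### 3.4 Proof of Propositions 7 and 8

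**Proof of Proposition 7.** For $K\le1$ the claim follows from $a^2\le\Lambda\preccurlyeq d$, so let $K\ge2$. We use the conditioning argument behind correlation rounding (Raghavendra and Tan, 2012) and entropic de Finetti theorems (Gavalakis and Kontoyiannis, 2021).

Let $Q_0$ be the law of $Y_1$, and let $\mathbb P^*$ be the law of the sample conditioned on being regular. It is exchangeable, and $\mathrm{KL}(\mathbb P^*\|Q_0^{\otimes K})\le u$. Under $\mathbb P^*$, let $R_j$ be the conditional law of $Y_{j+1}$ given $Y_1,\dots,Y_j$, and put $\kappa_j:=\mathbb E^*\mathrm{KL}(R_j\|Q_0)$. The chain rule and exchangeability give
$$
\sum_{j=0}^{K-1}\kappa_j\le u,\qquad\kappa_{j+1}-\kappa_j=I(Y_{j+1};Y_{j+2}\mid Y_1,\dots,Y_j)\ge0.
$$
Thus $\kappa_{\lfloor K/2\rfloor}\le2u/K$. For some $j<\lfloor K/2\rfloor$, the mutual information above is therefore at most $\iota:=6u/K^2$.

Let $F$ be the law of $(Y_{j+1},Y_{j+2})$ under $\mathbb P^*$, and let $F':=\mathbb E^*[R_j\otimes R_j]$. By convexity, $\mathrm{KL}(F\|F')\le\iota$. Their densities $f,f'$ with respect to a common measure thus satisfy $\int(\sqrt{f'}-\sqrt f)^2\le\iota$.

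Under $F'$, the inner product estimates a squared mean:
$$
\mathbb E_{F'}\langle Y,Y'\rangle=\mathbb E^*\Big\|\int y\,dR_j(y)\Big\|^2\ge a^2.
$$
Under $F$, its expectation is that of the U-statistic of a regular sample. By (4),
$$
\mathbb E_F\langle Y,Y'\rangle\preccurlyeq1+\sqrt{d/K},\qquad\mathbb E_F\langle Y,Y'\rangle^2\preccurlyeq d.
$$
Finally, $|\langle y,y'\rangle|\le\Lambda$ on $H_a\times H_a$. Write $f'-f=2\sqrt f(\sqrt{f'}-\sqrt f)+(\sqrt{f'}-\sqrt f)^2$ and apply the Cauchy–Schwarz inequality. This gives
$$
a^2\le\mathbb E_F\langle Y,Y'\rangle+2\sqrt{\iota\,\mathbb E_F\langle Y,Y'\rangle^2}+\Lambda\iota\preccurlyeq1+\sqrt{\frac dK}+\frac{\sqrt{ud}}K+\frac{ud}{K^2}.
$$
Multiply by $K^2$ and use $K\sqrt{ud}\le K^2+ud$. ∎

**Proof of Proposition 8.** We separate the discarded points from most of the retained ones by a half-space that depends on few observations. This uses the perceptron bound (Novikoff, 1962) as a sample compression scheme (Littlestone and Warmuth, 1986).

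*Step 1: an event of high probability.* Let $\mathcal A$ be the set of powers of 2 in $[1,\sqrt\Lambda]$. Since $d\le n^2$, we have $|\mathcal A|\le2L$. For $a\in\mathcal A$, $0\le m\le n$ and a sequence of indices $I=(i_1,\dots,i_m)$, put
$$
v_I:=X_{i_1}+\dots+X_{i_m},\qquad N(a,I):=\{i\notin I:\ X_i\in H_a,\ \langle v_I,X_i\rangle\le\Lambda\}.
$$
Condition on the points indexed by $I$ and on the set $N(a,I)$. The points indexed by $N(a,I)$ are then i.i.d. with values in $H_a$. Apply Proposition 7 with $u=(m+2)L$, and take a union bound over $a$, $m$ and the at most $n^m$ sequences $I$. With probability at least $1-2L(n+1)/n^2$, every set $N(a,I)$ that is regular satisfies
$$
|N(a,I)|^2a^2\preccurlyeq b^2+b^{3/2}\sqrt d+(m+1)d. \tag{9}
$$

We work on this event. Fix a partition $(A,V)$ with $A$ regular, and put $t:=\langle e,X_A\rangle$ and $\zeta:=\|\Pi_Ve\|$. Suppose, for a contradiction, that $t>0$ and
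$$
t^2\ge\Theta\,\big(b^2+b^{3/2}\sqrt d+d+bd\zeta\big), \tag{10}
$$
where $\Theta$ is a large power of $L$. No constant below depends on $\Theta$.

*Step 2: choice of $a$.* The points with $\langle e,X_i\rangle<1$ contribute at most $b\le t/2$ to $t$. Group the others by the dyadic interval containing $\langle e,X_i\rangle$. We find $a\in\mathcal A$ such that the set $S_0:=\{i\in A:X_i\in H_a\}$ has a size $K$ with $Ka\ge t/(8L)$.

By regularity, $Ka\le\|X_{S_0}\|\le\sqrt{Kd}+7Lb$. In view of (10), this gives $t^2\preccurlyeq Kd$. Since also $\Theta K^2\le t^2$, we get $K\le d$.

*Step 3: choice of $I$.* Start from $v=0$. As long as some $i\in V$ satisfies $X_i\in H_a$ and $\langle v,X_i\rangle\le\Lambda$, add $X_i$ to $v$. After $m$ additions we have $\|v\|^2\le3m\Lambda$. Since $v$ lies in the range of $\Pi_V$, we also have $ma\le\langle e,v\rangle\le\zeta\|v\|$. The procedure therefore stops, and by (10) its number of steps satisfies
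$$
m\le\frac{3\zeta^2\Lambda}{a^2}\preccurlyeq\frac{\zeta^2b^2d}{t^2}\le\frac{t^2}{\Theta^2d}\preccurlyeq\frac K{\Theta^2}. \tag{11}
$$
In particular, $m\le K/(600L^2)$. Let $I$ be the sequence of indices used. The stopping rule shows that $N(a,I)$ contains no index of $V$. So $N(a,I)=S_0\setminus S$, where $S:=\{i\in S_0:\langle v,X_i\rangle>\Lambda\}$.

With $s:=|S|$, regularity gives
$$
s\Lambda\le\|v\|\,\|X_S\|\le\sqrt{3m\Lambda}\,\big(\sqrt{s\Lambda}+7Ls\big)\le\Lambda\sqrt{3ms}+s\Lambda/2.
$$
The last step uses $600L^2m\le K\le\Lambda$. Hence $s\le12m\le K/2$.

*Step 4: conclusion.* The set $N(a,I)$ is regular and has at least $K/2$ elements. By (9), (10) and (11),
$$
t^2\preccurlyeq K^2a^2\preccurlyeq b^2+b^{3/2}\sqrt d+d+md\preccurlyeq t^2/\Theta.
$$
This is a contradiction when $\Theta$ is large enough. ∎

### 3.5 Proof of the lower bounds in Theorems 1 and 2

We need two lemmas, proved in Section 3.6. The first says that contamination can imitate a small shift. A similar device appears in Luo and Gao (2024).

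**Lemma 9.** *If $\|\mu-\mu'\|\le\varepsilon/L$, then some element of $\mathcal P_{\varepsilon/2}(\mu)$ is within $n^{-2}$ of $\mathcal N(\mu',I_d)$ in total variation.*

The second is a second-moment bound for covariance perturbations of rank two. Canonne et al. (2023) use such perturbations in the oblivious model.

**Lemma 10.** *Split $\{1,\dots,N\}$ into classes $S_1,S_2$, and let $E\subseteq\mathbb R^N$ be the space of vectors that are constant on each class. Let $\Gamma_0\succeq I/2$ be a symmetric matrix such that the range of $\Gamma_0-I$ lies in $E$. Let $v\in E$ and $\beta\ge0$. For $i\in S_s$, let $u_i=c_s(\iota_i-p_s)$, where $c_s\in[0,2]$ and the $\iota_i$ are independent Bernoulli$(p_s)$ variables. Put*
$$
\Gamma_u:=\Gamma_0+uv^T+vu^T+\beta uu^T,
$$
$$
K:=1+\sum_s|S_s|p_s,\qquad\Omega:=1+\sum_s|S_s|p_s^2,\qquad\vartheta:=(d+K)\big(\|v\|^2\sqrt\Omega+\beta^2K\big).
$$
*Then the total variation distance between $\mathcal N(0,\Gamma_0)^{\otimes d}$ and $\mathbb E_u\,\mathcal N(0,\Gamma_u)^{\otimes d}$ is at most $C\vartheta^{1/4}$. When $\Gamma_u$ is not positive semidefinite, any distribution may be used in its place.*

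Below, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in $d$ and $\varepsilon$.

**Step 1: reductions.** Two lower bounds hold even with an uncontaminated null. The classical one is $(\delta^*)^2\ge c(\alpha)\sqrt d/n$ (Baraud, 2002). Lemma 9 with $\mu'=0$ gives $\delta^*\ge\varepsilon/L$. It remains to prove $n^2(\delta^*)^2\ge L^{-C}\tau$, where $\tau$ now denotes one of
$$
k^{3/2}\sqrt d,\qquad\min(\tau_1,\tau_2),\qquad\min(\tau_1,\tau_3).
$$
We may assume $\tau>\max(k^2,n\sqrt d)$. This implies
$$
\sqrt n\le k\le d,\qquad\tau\le kd. \tag{12}
$$
Indeed, if $k<\sqrt n$, then $k^{3/2}\sqrt d$ and $\tau_1$ are at most $n\sqrt d$. If $k>d$, then $k^{3/2}\sqrt d$ and $\tau_2$ are at most $k^2$, while $\tau_3^3\le k^4n\sqrt d$. Finally, given $k\le d$, we have $k^{3/2}\sqrt d\le kd$, and both $\tau_2^3=(kd)^2k^2$ and $\tau_3^3=(kd)^2n\sqrt k$ are at most $(kd)^2\tau$.

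Put $\varsigma:=L^{-C_0}$ with $C_0$ large, and
$$
\gamma:=\frac{\varsigma\tau}{n^2d}.
$$
We show that no test succeeds at $\delta^2=\gamma d/2$. Since $d\ge\sqrt n$, a vector $\mu\sim\mathcal N(0,\sigma^2I_d)$ satisfies $\sigma^2d/2\le\|\mu\|^2\le2\sigma^2d$ with probability $1-o(1)$.

**Step 2: the case $\tau=k^{3/2}\sqrt d$.** This bound is due to Canonne et al. (2023), and we include a proof for completeness. Take $\mathcal N(0,I_d)$ as the null. Under the alternative, draw $\mu\sim\mathcal N(0,\gamma I_d)$ and let $Q=\mathcal N(-\frac{1-\varepsilon}\varepsilon\mu,I_d)$.

Given the outlier indicators $\iota_i$, the $d$ columns of the data matrix are i.i.d. $\mathcal N(0,I+\gamma\varepsilon^{-2}uu^T)$, with $u_i=\iota_i-\varepsilon$. Lemma 10 applies with $v=0$ and $\vartheta\le C\varsigma^2\tau^2/(k^3d)=o(1)$. This settles the case and completes the proof of Theorem 2.

Two cases remain: **case A**, where $\tau=\min(\tau_1,\tau_2)$, and **case B**, where $\tau=\min(\tau_1,\tau_3)$. In both, we contaminate with finitely many atoms. Their positions can be negatively correlated, but some atoms will be observed more than once and so be recognized as outliers. We arrange for the same repetitions to occur under the null.

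**Step 3: Poisson sampling.** We observe a Poisson process with a random intensity
$$
n'\,\mathcal N(\mu,I_d)+\sum_zw_z\,\delta_z,\qquad n'\ge2n,
$$
where the sum runs over the atoms $z$, with weights $w_z$. With probability $1-o(1)$ the process has at least $n$ points, counted with multiplicity. Given the intensity, $n$ of them chosen at random are i.i.d. from the normalized intensity.

If $\sum_zw_z\le k$, the normalized intensity belongs to $\mathcal P_{\varepsilon/2}(\mu)$. If in addition $\|\mu\|\le\varepsilon/L$, then by Lemma 9 it is within $n^{-2}$ of $\mathcal P_\varepsilon(0)$. It is therefore enough to construct two priors on the intensity such that:

- under both, $\sum_zw_z\le k$ with probability $1-o(1)$;
- with probability $1-o(1)$, $\|\mu\|\le\varepsilon/L$ under the null prior and $\|\mu\|^2\ge\gamma d/2$ under the alternative prior;
- the two laws of the process are within $o(1)$ in total variation.

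**Step 4: the weights.** We match moments at Chebyshev nodes, in the spirit of Wu and Yang (2019). Put
$$
J:=\lceil L\rceil,\qquad\lambda:=\frac{\tau}{L^4kd},\qquad\lambda_l:=\lambda+\sin^2\frac{\pi l}{2J}\quad(0\le l<2J).
$$
Then $\lambda\le1/(2J^3)$, and $J^{-2}\le\lambda_l\le2$ for $l\ge1$. For $0\le j<J$, the function $l\mapsto\lambda_l^j$ is a linear combination of the functions $e^{\mathrm i\pi sl/J}$ with $|s|<J$. Consequently,
$$
\sum_{l=0}^{2J-1}(-1)^l\lambda_l^j=0\qquad(0\le j<J). \tag{13}
$$

An *even population of scale $m$* contains, for each even $l$, a Poisson number of atoms of weight $\lambda_l$, with mean $me^{\lambda_l}/\lambda_l^2$. These numbers are independent. *Odd populations* are defined in the same way with odd $l$. The numbers of atoms observed exactly $j$ times, $j\ge1$, are independent Poisson variables. Their means are $ms_j^{\mathrm{ev}}$ or $ms_j^{\mathrm{od}}$, where
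$$
s_j^{\mathrm{ev}}:=\frac1{j!}\sum_{l\text{ even}}\lambda_l^{j-2},\qquad s_j^{\mathrm{od}}:=\frac1{j!}\sum_{l\text{ odd}}\lambda_l^{j-2}.
$$
By (13), $s_j^{\mathrm{ev}}=s_j^{\mathrm{od}}$ for $2\le j\le J+1$. For $j=1$ we have $s_1^{\mathrm{od}}\le J^3$ and $\lambda^{-1}\le s_1^{\mathrm{ev}}\le\lambda^{-1}+J^3$.

Set
$$
m:=\frac\tau{L^5d},\qquad m':=\begin{cases}m&\text{in case A},\\2k/L^5&\text{in case B},\end{cases}\qquad h:=m\,(s_1^{\mathrm{ev}}-s_1^{\mathrm{od}})\in\Big[\frac k{2L},\frac{2k}L\Big].
$$
Under the null, take $n'=3n$ and an odd population of scale $m'$. Under the alternative, take $n'=3n-h$, an even population of scale $m$ (the *active* atoms), and an odd population of scale $m'-m$ (the *decoys*).

The expected total weight is at most $C(m/\lambda+m'J^3)\le Ck/L$, so the first requirement of Step 3 holds. The expected number of atoms is $\preccurlyeq m'$ under the null. Under the alternative it is $\preccurlyeq m/\lambda^2+m'\preccurlyeq k^2d/\tau$.

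The expected number of atoms observed more than $J+1$ times is at most $nJ\sum_{j>J+1}2^j/j!=o(1)$. We delete such atoms from the observation, which changes its law by $o(1)$.

We now give the statistician extra information by *marking* some of the observed atoms. All observed atoms of odd populations are marked. An active atom is marked if it is observed at least twice. If it is observed once, it is marked with probability $s_1^{\mathrm{od}}/s_1^{\mathrm{ev}}$.

Let $S_1$ and $S_2$ index the distinct unmarked and marked points, each listed in random order. Under both priors, $|S_1|$ is Poisson with mean $3n$, and the number of marked points of multiplicity $j\le J+1$ is Poisson with mean $m's_j^{\mathrm{od}}$. All these counts are independent. The *design*, which consists of $|S_1|$ and the list of marked multiplicities, thus has the same law under both priors.

Under the alternative and given the design, the points are active independently of each other. An unmarked point is active with probability $p_1:=h/(3n)$, and is an inlier otherwise. In case A, all marked points are active. In case B, a marked point is active with probability $p_2:=m/m'\le1/2$, and is a decoy otherwise.

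**Step 5: the positions.** Let $\theta:=1/p_1-1\preccurlyeq n/k$. Give each inlier and each atom a score $b$, as follows.

| | Null: inlier | Null: atom | Alternative: inlier | Alternative: active | Alternative: decoy |
|---|---|---|---|---|---|
| Case A | $0$ | $-\theta$ | $1$ | $-\theta$ | none |
| Case B | $0$ | $0$ | $1$ | $-\theta$ | $\theta p_2/(1-p_2)$ |

Let $b_{\mathrm{in}}$ be the score of the inliers. Let $\tilde b$ be the vector of the scores of all atoms, each reduced by $b_{\mathrm{in}}$. Put
$$
\gamma_0:=\frac{\varepsilon^2}{2L^2d},\qquad\sigma^2:=\gamma_0+\gamma b_{\mathrm{in}}.
$$
The $d$ coordinates are generated independently. For coordinate $j$, draw $\mu_j\sim\mathcal N(0,\sigma^2)$, and let the vector of the $j$-th coordinates of the atoms be
$$
\Big(\mathbf 1+\frac{\gamma\tilde b}{2\sigma^2}\Big)\mu_j+\zeta_j,\qquad\zeta_j\sim\mathcal N\Big(0,\ I-\frac{\gamma^2}{4\sigma^2}\tilde b\tilde b^T\Big)\text{ independent of }\mu_j.
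$$

This is possible when $\gamma^2\|\tilde b\|^2\le4\sigma^2$. Under the alternative, the expectation of $\gamma^2\|\tilde b\|^2/\sigma^2$ is
$$
\preccurlyeq\gamma\cdot\frac{n^2}{k^2}\cdot\frac{k^2d}\tau=\varsigma.
$$
Under the null it is zero in case B. In case A it is
$$
\preccurlyeq\frac{\gamma^2}{\gamma_0}\cdot\frac{n^2}{k^2}\cdot\frac\tau d\preccurlyeq\varsigma^2\frac{\tau^3}{k^4d^2}=\varsigma^2\frac{\tau^3}{\tau_2^3}\le\varsigma^2.
$$
By Markov's inequality, the construction is possible with probability $1-o(1)$. Otherwise, place the atoms arbitrarily. The second requirement of Step 3 holds by the choice of $\sigma^2$.

**Step 6: comparison of the two laws.** Let $b$ be the score vector of the distinct observed points. A direct computation shows that, given $b$, the $d$ columns of their data matrix are i.i.d. centered Gaussian vectors with covariance
$$
I+\gamma_0\mathbf 1\mathbf 1^T+\frac\gamma2\big(b\mathbf 1^T+\mathbf 1b^T\big). \tag{14}$$
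This holds whenever the construction of Step 5 is possible. Using (14) in all cases, with any law when the matrix is not positive semidefinite, changes each experiment by $o(1)$.

Condition on a design with $|S_1|\le4n$ and $|S_2|\le L^4m'$. Such designs have probability $1-o(1)$. Under the null, $b$ is a fixed vector $b^0\in E$. Call $\Gamma_0$ the corresponding matrix (14). It satisfies $\Gamma_0\succeq I/2$, because
$$
\gamma\|b^0\|\,\|\mathbf 1\|\preccurlyeq\gamma\,\frac nk\sqrt{kn}\le\varsigma\frac\tau{kd}\le\varsigma.
$$

Under the alternative, $b=b^0-u/p_1$, where $u$ is as in Lemma 10 with $c_1=1$. In case B, the $\iota_i$ indicate the active points and $c_2=(1-p_1)/(1-p_2)$. In case A, they indicate the unmarked active points, and we set $c_2=p_2=0$. So (14) equals $\Gamma_u$, with $\beta=0$ and $v=-\gamma\mathbf 1/(2p_1)$.

We have $K\le k\le d$ and $d\|v\|^2\preccurlyeq\varsigma^2\tau^2/(nk^2d)$. Since $k^2\ge n$, we also have $\Omega\preccurlyeq k^2/n$ in case A, and $\Omega\preccurlyeq k^2/n+\tau^2/(kd^2)$ in case B. Therefore
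$$
\vartheta\preccurlyeq\varsigma^2\frac{\tau^2}{\tau_1^2}\quad\text{in case A},\qquad\vartheta\preccurlyeq\varsigma^2\Big(\frac{\tau^2}{\tau_1^2}+\frac{\tau^3}{\tau_3^3}\Big)\quad\text{in case B}.
$$
In both cases $\vartheta=o(1)$ for large $C_0$, and Lemma 10 gives the third requirement of Step 3. Since $\min(\tau_1,\tau_2+\tau_3)\le\min(\tau_1,\tau_2)+\min(\tau_1,\tau_3)$, Theorem 1 is proved. ∎

### 3.6 Additional proofs

**Proof of Lemma 9.** Assume $\varepsilon>0$. Let $f,f'$ be the Gaussian densities with means $\mu,\mu'$, and put $s:=\|\mu-\mu'\|$. Under $f$, the ratio $f'/f$ is distributed as $\exp(sZ-s^2/2)$, with $Z$ standard normal. For large $n$, it is at least $1-\varepsilon/2$ when $Z\ge-2\sqrt L$. Hence
$$
\kappa:=\int\big((1-\varepsilon/2)f-f'\big)_+\le\mathbb P(Z<-2\sqrt L)\le n^{-2}.
$$
The function $(f'-(1-\varepsilon/2)f)_+$ has integral $\varepsilon/2+\kappa$. Normalize it to obtain the density of $Q$. The density of the resulting mixture exceeds $f'$ by at most $((1-\varepsilon/2)f-f')_+$. The total variation distance is thus at most $\kappa$. ∎

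**Proof of Lemma 10.** We may assume that $\vartheta$ is positive and small. Put $R:=\vartheta^{-1/4}$ and $K_s:=\sum_{i\in S_s}\iota_i$, ignoring empty classes. Write $u=\bar u+\tilde u$ with $\bar u\in E$ and $\tilde u\perp E$. By Markov's inequality, with probability at least $1-C/R$,
$$
K_1+K_2\le RK,\qquad\sum_s\frac{K_s^2}{|S_s|}\le R\,\Omega,\qquad\|\bar u\|^2\le R.
$$
These conditions depend only on $(K_1,K_2)$. We condition on values that satisfy them. Then $\|\tilde u\|^2\le4RK$, which gives
$$
\|\Gamma_{\tilde u}-\Gamma_0\|_{\mathrm{op}}\le8R\sqrt\vartheta,\qquad\|\Gamma_u-\Gamma_{\tilde u}\|_F\le2\sqrt R\,\|v\|+5\beta R\sqrt K\le7R\sqrt{\vartheta/d}.
$$
In particular, $\Gamma_u$ and $\Gamma_{\tilde u}$ are both at least $I/4$. The Kullback–Leibler divergence between $\mathcal N(0,\Gamma_u)^{\otimes d}$ and $\mathcal N(0,\Gamma_{\tilde u})^{\otimes d}$ is then at most $Cd\|\Gamma_u-\Gamma_{\tilde u}\|_F^2\le CR^2\vartheta$. By Pinsker's inequality, replacing $u$ by $\tilde u$ costs at most $C\vartheta^{1/4}$.

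Multiply the data by $\Gamma_0^{-1/2}$. This map fixes $\tilde u$. It sends $v$ to a vector $\tilde v\in E$ with $w:=\|\tilde v\|^2\le2\|v\|^2$. The two covariances become $I$ and $I+M$, where $M:=\tilde u\tilde v^T+\tilde v\tilde u^T+\beta\tilde u\tilde u^T$.

Let $(\tilde u',M')$ be an independent copy of $(\tilde u,M)$, and put $t:=\langle\tilde u,\tilde u'\rangle$. Gaussian integration shows that the $\chi^2$ divergence of the mixture from the standard Gaussian law satisfies $1+\chi^2=\mathbb E\det(I-MM')^{-d/2}$. Since $\tilde v$ is orthogonal to $\tilde u$ and $\tilde u'$,
$$
\det(I-MM')=\det\bigg(I_2-\begin{pmatrix}\beta t&w\\t&0\end{pmatrix}^{2}\bigg)=(1-wt)^2-\beta^2t^2.
$$
As $|t|\le4RK$, we have $2w|t|+\beta^2t^2\le1/2$ for small $\vartheta$. Hence
$$
1+\chi^2\le\mathbb E\exp\big(2dw|t|+d\beta^2t^2\big).
$$

Now $t=\sum_sc_s^2(O_s-\mathbb EO_s)$, where the $O_s$ are independent hypergeometric variables with means $K_s^2/|S_s|$. Their Laplace transforms are bounded by those of the corresponding binomial variables (Hoeffding, 1963, Theorem 4). By Bernstein's inequality, the variable $\psi:=\min(t^2/(R\Omega),|t|)$ satisfies $\mathbb P(\psi\ge x)\le2e^{-cx}$ for all $x\ge0$.

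Finally, $|t|\le\sqrt{R\Omega}\,(1+\psi)$, and $t^2\le4RK\psi$ because $\Omega\le K$. The exponent above is therefore at most $4R\vartheta(1+\psi)$. It follows that $\chi^2\le CR\vartheta$, and the remaining total variation distance is at most $C\vartheta^{3/8}$. ∎

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8(5), 577–606.

Blanchard, G. and Fermanian, J.-B. (2023). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. In *Foundations of Modern Statistics*. Springer. First circulated on arXiv in 2021.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *IEEE Symposium on Foundations of Computer Science*.

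Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46(5), 1932–1960.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*.

Gavalakis, L. and Kontoyiannis, I. (2021). An information-theoretic proof of a finite de Finetti theorem. *Electronic Communications in Probability* 26.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301), 13–30.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35(1), 73–101.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36(6), 1753–1758.

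Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv preprint.

Narayanan, S. (2022). Private high-dimensional hypothesis testing. *Conference on Learning Theory*.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata* 12, 615–622.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *ACM–SIAM Symposium on Discrete Algorithms*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2), 857–883.
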